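\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{con}{Contribution}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tc}{\theta_{\mathrm{crit}}}
\newcommand{\eps}{\varepsilon}

\title{Distribution-Free Submatrix Detection by Hill Climbing:\\
Sharp Restart Thresholds and the Gain from Size Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation scan tests detect a small $k\times k$ submatrix of mean $\theta$ in an $N\times N$ matrix at the optimal signal strength, provided that the scan statistic is computed exactly. In practice the statistic is replaced by the best of $R$ runs of the hill-climbing algorithm LAS, and the power of the resulting test has been unknown. We determine it in the normal model, for $k$ polynomially smaller than $\sqrt N$ and $\theta=o(\sqrt{\log N})$ within a factor $N^{o(1)}$ of the detection boundary. There is a sharp threshold at $\log R=2\log^2(N/k)/\theta^2$. Below it, no search in a broad class of greedy algorithms finds the submatrix, and a permutation test built on such searches has no more power than its level. Above it, a size adaptive form of LAS has full power. LAS run at the true size needs exponentially more restarts, and we compute its exact exponent when $\theta$ is a constant multiple of the boundary. No complexity conjecture is used.
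\end{abstract}

\section{Introduction}\label{sec:intro}

A biclustering method searches a data matrix for rows and columns on which the entries stand out, for instance a group of genes that are over-expressed in a group of samples. Such a method returns something even when the matrix is pure noise, so it has to be paired with a test of significance. The theory of these tests assumes an exhaustive search, while the tests are carried out with a heuristic. This paper is about the power of the tests that are carried out.

\subsection{Submatrix detection}

We observe an $N\times N$ matrix $\bX$ with independent entries. Under $H_0$ they are identically distributed. Under $H_1$ those in an unknown $k\times k$ submatrix tend to be larger. Write $X(I,J)$ for the sum of the entries in $I\times J$. The scan statistic of size $(s,t)$ is
\[
\textsc{scan}_{s,t}(\bX)=\max_{|I|=s,\ |J|=t}X(I,J).
\]
Butucea and Ingster \cite{BI} found its detection boundary and proved it optimal for small submatrices. Arias-Castro and Liu \cite{AL} showed that calibration by permutation leaves the boundary unchanged. Liu and Guo \cite{LG} removed the need to know $k$, by a Bonferroni correction over a net of sizes.

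The scan statistic is intractable, and the simulations in all three papers use the Large Average Submatrix (LAS) algorithm of Shabalin et al.\ \cite{SWPN} in its place. LAS starts from random columns, alternately takes the best rows and the best columns, and is restarted a number of times. A permutation test keeps its level under this substitution, but the power theorems no longer apply. As noted in \cite{AL}, LAS is only guaranteed to reach a local maximum. We ask how many restarts the test needs when the submatrix has mean $\theta$ and the noise is standard normal.

\begin{con}
We prove a barrier at $\log R=2\log^2(N/k)/\theta^2$ restarts for a class of greedy searches that contains LAS. Below the barrier the submatrix is not found, and the permutation test is asymptotically powerless. The second statement does not follow from the first, since a test could react to a slight increase in the values of unsuccessful runs.
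\end{con}

\begin{con}
We show that size adaptation attains the barrier, including the constant. The test of \cite{LG} does so as it stands when $\theta$ is much larger than the detection boundary. It does so all the way down to the boundary if the size of the start is also drawn from the net. This gives the detection boundary of the test as a function of its computing budget.
\end{con}

\begin{con}
We compute the exact restart exponent of LAS at the true size, for $\theta$ a constant multiple of the boundary. It is strictly above the barrier. So there are budgets at which the test that does not know $k$ has power tending to one, while the test that uses $k$ is powerless. Scanning many sizes is treated in \cite{LG} as a computational cost. Here it turns out to give an exponential saving.
\end{con}

\subsection{More related work}

On pure noise, the local maxima of the submatrix sum were studied by Bhamidi, Dey and Nobel \cite{BDN}, and the value reached by LAS for fixed $k$ was found by Gamarnik and Li \cite{GL}. Stojnic \cite{St} compares LAS numerically with upper bounds when $k$ is proportional to $N$. We know of no earlier analysis of LAS from random starts when a submatrix is planted. Recent refinements of the detection theory \cite{KC,GM} rely on exhaustive scans. Ma and Wu \cite{MW} rule out polynomial-time tests near the boundary under the planted clique conjecture.

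Unconditional lower bounds for local search in planted models go back to Jerrum \cite{Je}. For Gaussian submatrices, \cite{GJS,BWZ} prove free energy barriers, which show that certain Markov chains are slow from a worst-case start. Chen, Mossel and Zadik \cite{CMZ} treat the natural start for planted clique. These results concern recovery. The geometric mean that appears in Section~\ref{sec:true} resembles a rule proposed for Markov chains in \cite{CSZ}. That a wrong size can help local search was suggested for planted clique by Gamarnik and Zadik \cite{GZ}. There the helpful size is larger than the truth, and here it is smaller.

The upper bound in Section~\ref{sec:adapt} rests on the known idea of guessing a small subset of the planted indices \cite{AKS,DKWB,HSV}. What is new is the matching lower bound. The proofs also borrow the deletion argument of sample compression \cite{LW}, an argument of Beier, R\"oglin and V\"ocking \cite{BRV} for counting Pareto optima, the truncated second moment as used in \cite{BI}, and Frieze's combination of a second moment with concentration \cite{Fr}.

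\subsection{Content}

Section~\ref{sec:bound} describes the model and the tests. Section~\ref{sec:barrier} states the barrier, and Section~\ref{sec:adapt} shows that size adaptation attains it. Section~\ref{sec:true} treats LAS at the true size. The proofs are in Section~\ref{sec:proof}.

\section{The detection boundaries}\label{sec:bound}

Power is studied in the model
\[
X_{ij}=\theta\,\mathbf 1\{i\in I^*,\,j\in J^*\}+Z_{ij},\qquad |I^*|=|J^*|=k,
\]
where the $Z_{ij}$ are independent standard normal. A \emph{line} is a row or a column. The $2k$ lines of $I^*$ and $J^*$ are \emph{planted}, and the others are \emph{ordinary}. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. Put
\[
L=\log\frac Nk,\qquad b=\sqrt{2L},\qquad \tc=2\sqrt{\frac Lk},\qquad
d=\frac{2L}{\theta^2},\qquad \gamma=\sqrt{\frac kd}=\sqrt2\,\frac{\theta}{\tc}.
\]
Here $b$ is the standardized sum a line needs in order to be among the best $k$. The number $d$ is how many planted columns must be added up to bring the planted rows to that level.

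Suppose that $k=o(N)$ and $\log^3N=o(k)$. With the exact scan, the Bonferroni permutation test has limiting power one if $\liminf\theta/\tc>1$ \cite{LG}. No test has nontrivial power if $\limsup\theta/\tc<1$ and $\theta k^2/N\to0$ \cite{BI}. We work above this boundary and assume, for a fixed $\kappa>0$, that
\begin{equation}\label{A}
k\le N^{1-\kappa},\qquad \liminf\gamma>\sqrt2,\qquad d\to\infty.
\end{equation}
The last condition says that $\theta=o(\sqrt{\log N})$, so that single entries do not stand out. Some results use one or both of
\begin{gather}
\log\gamma=o(\log N),\label{B}\\
k\le N^{1/2-\kappa}.\label{C}
\end{gather}
Under \eqref{A}, condition \eqref{B} holds whenever $\theta=O(\tc)$ or $k=N^{o(1)}$.

A run of \emph{LAS of size $(s,t)$} starts from a uniformly random set $S_0$ of $t$ columns. For even $u$, the set $S_{u+1}$ consists of the $s$ rows with the largest sums over $S_u$. For odd $u$ it consists of the $t$ columns with the largest sums over $S_u$. The sum of the submatrix formed by two consecutive sets never decreases. The run ends at convergence, or after $T\ge2$ steps if a cap is imposed, and outputs its last submatrix. An output \emph{finds} the planted submatrix if it contains at least $3k/4$ planted rows and at least $3k/4$ planted columns.

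Given possibly randomized statistics $Q_1,\dots,Q_m$, the \emph{Bonferroni permutation test} rejects when
\begin{equation}\label{test}
m\,\min_{j\le m}\ \frac{1+\#\{i\le B: Q_j(\bX_{\pi_i})\ge Q_j(\bX)\}}{B+1}\le\alpha .
\end{equation}
The permutations $\pi_i$ are independent and uniform, either among all permutations of the entries or among those that act within rows. Our results hold for both schemes. Each evaluation uses fresh internal randomness, so the test has level $\alpha$ under every null distribution. We fix $\alpha\in(0,1)$ and assume $m=N^{o(1)}$ and $B\ge2m/\alpha$.

Let $Q_{s,t}$ be the largest sum obtained in $R$ independent runs of LAS of size $(s,t)$. The \emph{true-size test} uses $Q_{k,k}$ alone. The \emph{size adaptive test} uses $Q_{s,t}$ for all $s,t$ in a net $\cN\subset\{1,\dots,K\}$, where $K\ge k$. We require that $|\cN|=N^{o(1)}$ and that every $c\le K$ has some $c'\in\cN$ with $(1-o(1))c\le c'\le c$. The binary approximation net of \cite{LG}, with $\log_2\log_2N$ digits, has these properties.

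\section{A barrier for greedy search}\label{sec:barrier}

The lower bound uses one feature of LAS: a line has no influence on the run until it is selected.

\begin{Def}\label{def:greedy}
Give each line an independent label, uniform on $(0,1)$. A \emph{greedy search of width $V$} selects lines in rounds, starting with none.

In each round it chooses a side (rows or columns) and a score function. Every unselected line on that side is scored, as a function of its label and of its entries in the selected lines. The line with the largest score is selected if that score is positive. Ties are broken by label.

The search stops after finitely many rounds, at the latest when $V$ lines are selected, and outputs a submatrix made of selected lines. Its choices may depend on the outcomes of earlier rounds, on the labels of the selected lines, and on the entries where selected lines cross. Lines are identified only by their order of selection.
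\end{Def}

The score functions are arbitrary. To run LAS in this way, first select $t$ columns by label. In a row step, select rows in decreasing order of their sums for as long as the next one would be among the best $s$ of the selected rows, and treat columns likewise. The selected lines are exactly those that appear in some $S_u$. So LAS with $T$ steps and sizes at most $K$ has width at most $(T+1)K$. Variants that change size between steps, truncated power iterations, and incremental procedures that add the best line one at a time are also greedy searches. Different runs use independent labels.

\begin{thm}\label{thm:barrier}
Assume \eqref{A} and fix $\eps>0$. Consider $m=N^{o(1)}$ greedy searches of width $V\le kN^{o(1)}$, each run $R$ times. Let $Q_j$ be the largest sum output by the $j$th search.
\begin{enumerate}
\item[(a)] If \eqref{B} holds and $\log R\le(1-\eps)\,dL$, then w.h.p.\ every run selects fewer than $2d$ planted lines. In particular, no run finds the submatrix.
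\item[(b)] If \eqref{C} holds as well, then the test \eqref{test} has limiting power at most $\alpha$.
\item[(c)] If \eqref{C} holds, with or without \eqref{B}, the conclusion of (a) holds for $\log R\le c\,dL$, where $c>0$ depends only on $\kappa$.
\end{enumerate}
\end{thm}

Note that $dL=2\log^2(N/k)/\theta^2$. For small sizes no cap on the number of steps is needed.

\begin{thm}\label{thm:width}
Assume \eqref{A} and $k\le K=N^{o(1)}$. W.h.p., every run of LAS on $\bX$ with $s,t\le K$, whatever its start, selects at most $(K\log N)^5$ lines before it converges. Consequently Theorem~\ref{thm:barrier} applies to LAS run to convergence at these sizes.
\end{thm}

\section{Size adaptation attains the barrier}\label{sec:adapt}

We also consider a small change to the size adaptive test. With \emph{random-size starts}, each run draws $|S_0|$ uniformly from $\cN$, and all later sets have the usual sizes $s$ and $t$.

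\begin{thm}\label{thm:adapt}
Assume \eqref{A} and fix $\eps>0$.
\begin{enumerate}
\item[(a)] The size adaptive test has limiting power one if $\log R\ge(1+\eps)\,dL/(1-\gamma^{-2})$.
\item[(b)] With random-size starts it has limiting power one if $\log R\ge(1+\eps)\,dL$. In this case the best run at one of the sizes finds the submatrix w.h.p.
\end{enumerate}
\end{thm}

Under \eqref{A}--\eqref{C}, with $K\le kN^{o(1)}$ and $T=N^{o(1)}$, part (b) matches Theorem~\ref{thm:barrier}(b). Part (a) matches it when $\gamma\to\infty$. Solving for $\theta$ gives the boundary of the unmodified procedure.

\begin{cor}\label{cor:boundary}
Let $k\le K=N^{o(1)}$ and $\log N\ll\log R\ll k\log N$. Let
\[
\theta=c\,\frac{\sqrt2\,\log N}{\sqrt{\log R}}
\]
for a constant $c>0$. The size adaptive test, computed from $R$ runs of LAS to convergence at each size, has limiting power one if $c>1$ and at most $\alpha$ if $c<1$.
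\end{cor}

Indeed, here $dL\sim c^{-2}\log R$ and $\gamma\to\infty$, and \eqref{A}--\eqref{C} hold. The boundary does not depend on $k$. At such budgets a larger submatrix is no easier to detect.

\section{The cost of using the true size}\label{sec:true}

Let $f(y)=(\gamma-y)^2/(\gamma^2-y)$ for $0\le y\le\gamma$, and $f(y)=0$ for $y>\gamma$. Define
\[
\psi(\gamma)=2\int_0^\gamma f
=3\gamma^2-2\gamma^3+2\gamma^2(\gamma-1)^2\log\frac{\gamma}{\gamma-1},
\qquad \psi_0(\gamma)=2\int_0^2f .
\]

\begin{thm}\label{thm:true}
Assume \eqref{A} and \eqref{B}, and fix $\eps>0$. Consider $R$ runs of LAS of size $(k,k)$ with $T$ steps each, where $T\to\infty$ and $T=N^{o(1)}$.
\begin{enumerate}
\item[(a)] If $\log R\le(1-\eps)\,\psi(\gamma)\,dL$, then w.h.p.\ no run finds the submatrix.
\item[(b)] If $\gamma$ is bounded and $\log R\ge(1+\eps)\,\psi(\gamma)\,dL$, then w.h.p.\ the best run finds it and the true-size test rejects. For general $\gamma$ the same holds if $\log R\ge(1+\eps)\,\gamma\,dL$.
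\item[(c)] If \eqref{C} holds and $\log R\le(1-\eps)\,\psi_0(\gamma)\,dL$, then the true-size test has limiting power at most $\alpha$.
\end{enumerate}
\end{thm}

For $\theta\le\sqrt2\,\tc$ we have $\psi_0=\psi$, so the threshold of the true-size test is sharp there too. Since $f$ increases with $\gamma$, we always have $\psi_0(\gamma)\ge\psi(\sqrt2)=1.18\ldots$. Thus at $\log R=1.1\,dL$ the true-size test is powerless, while the test of Theorem~\ref{thm:adapt}(b) has full power. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{The value of $\log R$ in units of $dL$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\theta/\tc$ & $1+$ & $\sqrt2$ & $2\sqrt2$ & large\\
\midrule
LAS at the true size (threshold for finding) & 1.19 & 1.55 & 2.85 & $\sim2\gamma/3$\\
Size adaptive test (sufficient) & 2 & 1.33 & 1.07 & $\to1$\\
Random-size starts (threshold, optimal) & 1 & 1 & 1 & 1\\
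\bottomrule
\end{tabular}
\end{table}

The formula for $\psi$ describes how LAS succeeds. A start with slightly more than $\gamma d=\sqrt{kd}$ planted columns leads straight to the submatrix, and has probability about $e^{-\gamma dL}$. A more likely route starts with almost no planted lines and collects them gradually, rows and columns at the same rate. When $yd$ planted columns are present, noise lifts a planted row into the current set with probability about $e^{-Lf(y)}$. Integrating along this route gives $\psi$.

The failure at the true size persists for very strong signals.

\begin{cor}\label{cor:strong}
Assume \eqref{C}, $k\to\infty$ and $\tc\le\theta=o(\sqrt{k\log N})$. W.h.p., polynomially many runs of LAS of size $(k,k)$ with $N^{o(1)}$ steps all fail to find the submatrix.
\end{cor}

This includes signals at which each planted entry is larger than every other entry of the matrix.

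We do not settle the following points. For unbounded $\gamma$, parts (a) and (b) of Theorem~\ref{thm:true} differ by a factor tending to $3/2$. The lower bounds of that theorem need the cap on $T$. Searches much wider than $k$, rectangular shapes and non-normal noise are not treated. Our results are asymptotic. They do not conflict with the simulations of \cite{LG} on $200\times100$ matrices, where a random start already contains one or two planted columns on average.

\section{Technical proofs}\label{sec:proof}

We write $\bar\Phi$ for the standard normal tail, and $c,C$ for positive constants that may change from line to line. We may assume that $\eps$ is small. Under \eqref{A}, $L$ is of order $\log N$. For $j\le k$ we have
\begin{equation}\label{binom}
\binom Nj\le e^{jL+k},\qquad \binom kj\Big/\binom Nj\ge e^{-j(L+1)} .
\end{equation}

\begin{lem}\label{lem:basic}
If $k\to\infty$ and $L\to\infty$, the following hold w.h.p.
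\begin{enumerate}
\item[(i)] $|Z(I,J)|\le3\sqrt{|I||J|kL}$ whenever $|I|,|J|\le k$.
\item[(ii)] $|Z(I,J)|\le(1-\omega+o(1))\,k^2\tc$ uniformly over $|I|=|J|=k$, where $\omega=|I\cap I^*||J\cap J^*|/k^2$.
\item[(iii)] For every set of $k$ columns, at least $k$ ordinary rows have sum at least $b_-\sqrt k$ over it, where $b_-=(1-o(1))b$. The same holds with rows and columns exchanged.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is a union bound over at most $e^{2k(L+1)}$ pairs.

For (ii), the part of $Z(I,J)$ inside $I^*\times J^*$ is one of $4^k$ variables of variance at most $k^2$, so it is $O(k^{3/2})$. The rest has variance $(1-\omega)k^2$. At most $2(1-\omega)k$ of the lines are ordinary, so there are at most $\exp\{2(1-\omega)kL+O(k)\}$ choices of $(I,J)$. A union bound shows that the rest is at most $2(1-\omega)k^{3/2}\sqrt L+O(k^{3/2})$ in absolute value.

For (iii), define $b_-$ by $(N-k)\bar\Phi(b_-)=20kL$. By Chernoff's bound a given set fails with probability at most $e^{-5kL/2}$, and there are at most $2e^{k(L+1)}$ sets.
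\end{proof}

Under \eqref{A} the lemma has two consequences for submatrices with at most $k$, and at least $(1-o(1))k$, lines on each side. By (i), one that differs from $I^*\times J^*$ in $o(k)$ lines has sum $(1+o(1))\theta k^2$. Conversely, one with sum at least $(1-o(1))\theta k^2$ finds the planted submatrix. To see this, complete it to size $k\times k$, which by (i) changes the sum by $o(\theta k^2)$. Then (ii) gives $(1-\omega)(\theta-\tc)\le o(\theta)$, so $\omega\to1$.

\subsection{Proof of Theorem~\ref{thm:barrier}}

A greedy search can be run on any submatrix of $\bX$, with the same labels. Definition~\ref{def:greedy} gives two properties.
\begin{itemize}
\item \emph{Symmetry.} Permuting the rows or the columns, with their labels, permutes the selected lines accordingly.
\item \emph{Deletion.} Deleting lines that have not been selected by a given round does not change the run up to that round.
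\end{itemize}
For a set $D$ of planted lines, let $\bX^D$ be obtained by deleting all planted lines outside $D$.

\subsubsection{Finding the submatrix}

Let $D$ consist of $x$ rows $I$ and $y$ columns $J$, and let $h=x+y$. The log-likelihood ratio of $\bX^D$ against pure noise is $\theta^2xy/2+\theta Z(I,J)$. Let $\cG$ be the event that, for every nonempty $D$, this is at most
\[
\ell_h=\frac{Lh^2}{4d}+h\sqrt{\frac{Lh}{d}\Big(\log\frac{2ek}{h}+\sqrt L\Big)} .
\]
Since $xy\le h^2/4$ and $\binom{2k}h\le(2ek/h)^h$, we have $\P(\cG^c)\le\sum_{h\ge1}e^{-h\sqrt L}\to0$.

\begin{lem}\label{lem:cover}
Consider a symmetric rule that picks at most $V$ lines from a labelled matrix. Let $E_D$ be the event that the rule, applied to $\bX^D$, picks every line of $D$. Then
\[
\sum_{|D|=h}\P(\cG\cap E_D)\le\xi_h:=\binom{2V}{h}\Big(\frac{k}{N-k}\Big)^he^{\ell_h}.
\]
\end{lem}

\begin{proof}
By a change of measure, $\P(\cG\cap E_D)$ is at most $e^{\ell_h}$ times the probability of $E_D$ under pure noise. Under pure noise, the picked rows and columns form a uniformly distributed pair of sets, given their sizes. That probability is therefore at most
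\[
\binom Vx\binom Vy\bigg/\bigg[\binom{N-k+x}{x}\binom{N-k+y}{y}\bigg].
\]
There are $\binom kx\binom ky$ sets $D$ of this type, and $\binom kx/\binom{N-k+x}{x}\le(k/(N-k))^x$. Summing over $x+y=h$ gives the bound.
\end{proof}

We need two estimates of $\xi_h$. Under \eqref{B}, both $\log(k/d)$ and $\log(V/d)$ are at most $o(L)$. So for each fixed $\delta>0$,
\begin{equation}\label{xi1}
\xi_h\le\exp\Big\{-hL\Big(1-\frac{h}{4d}-o(1)\Big)\Big\}\qquad\text{uniformly for }\delta d\le h\le4d .
\end{equation}
Under \eqref{C}, we have $2Vk/(N-k)\le N^{-2\kappa+o(1)}$. Also $\ell_h\le C\sqrt\delta\,h\log N$ for $h\le\delta d$ and $\delta\le1$. So for some $\delta=\delta(\kappa)\in(0,1)$,
\begin{equation}\label{xi2}
\xi_h\le N^{-\kappa h}\qquad\text{for }1\le h\le\delta d .
\end{equation}

Suppose that a given run selects at least $h$ planted lines, and let $D$ be the first $h$ of them. By deletion, the same run on $\bX^D$ selects all of $D$. By Lemma~\ref{lem:cover}, the probability that some run selects $h$ planted lines is at most
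\[
\P(\cG^c)+mR\,\xi_h .
\]
For $h=\lceil2d\rceil$, \eqref{xi1} gives $\xi_h\le e^{-(1-o(1))dL}$. As $2d\le k$, this proves (a). For $h=\lfloor\delta d\rfloor$, \eqref{xi2} proves (c) with $c=\kappa\delta/2$.

\subsubsection{Power of the test}

Part (b) follows from (a) and the next lemma.

\begin{lem}\label{lem:mask}
In the setting of Theorem~\ref{thm:barrier}, assume \eqref{A}--\eqref{C} and $\log R=O(kL)$. Suppose that for a fixed $\eta>0$, w.h.p.\ no run on $\bX$ selects more than $(4-\eta)d$ planted lines. Then the test \eqref{test} has limiting power at most $\alpha$.
\end{lem}

\begin{proof}
Let $Q_j^D$ be the $j$th statistic computed on $\bX^D$, with the labels used for $\bX$.

\emph{Step 1: w.h.p.\ $Q_j(\bX)\le Q_j^\emptyset$ for all $j$.}
Let $D_0$ be the set of planted lines selected by the best run on $\bX$. Ties between runs are broken by their index. By deletion, $Q_j^{D_0}\ge Q_j(\bX)$. Choose $D\subset D_0$ minimal for inclusion such that $Q_j^D\ge Q_j(\bX)$.

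The best run on $\bX^D$ must select every line of $D$. Otherwise we could delete a line of $D$ without changing that run, contrary to minimality. The lines selected by the best run define a symmetric rule, to which Lemma~\ref{lem:cover} applies, so no union bound over the $R$ runs is needed. Hence the probability that $D\ne\emptyset$ for some $j$ is at most
\[
o(1)+m\sum_{1\le h\le(4-\eta)d}\xi_h .
\]
By \eqref{xi1} and \eqref{xi2} the sum is $O(N^{-c})$, and the claim follows.

\emph{Step 2: the signal can be removed.}
Let $F$ be the event that \eqref{test} holds with $Q_j^\emptyset$ in place of $Q_j(\bX)$. By Step 1 the power is at most $\P(F)+o(1)$. The planted rows enter $F$ only through the permuted matrices. So under either permutation scheme, $\P(F)$ is unchanged if each planted row is first shuffled uniformly.

The likelihood ratio of a shuffled row against pure noise has second moment $\E e^{\theta^2H}$, where $H$ is the overlap of two independent uniform $k$-subsets of the columns. By Hoeffding's comparison of sampling with and without replacement \cite[Theorem 4]{Ho}, this is at most $\exp\{k^2(e^{\theta^2}-1)/N\}$. There are $k$ independent such rows. Since $\theta^2=o(L)$,
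\[
k^3(e^{\theta^2}-1)/N\le 2\gamma^2L\,e^{\theta^2}k^2/N\le N^{-2\kappa+o(1)}\to0 .
\]
The total variation distance to pure noise therefore tends to zero. Thus $\P(F)=\P_0(F)+o(1)$, where $\P_0$ is the law with $\theta=0$.

\emph{Step 3: under $\P_0$, w.h.p.\ $Q_j^\emptyset\le Q_j(\bX)$ for all $j$.}
For a run on $\bX^\emptyset$, let $p$ be the conditional probability that one additional noise row, with a fresh label, would change it. Fix a set $U$ of at most $V$ ordinary lines. If the run selects exactly $U$, then it coincides with the run on the submatrix formed by $U$, and $p$ is a function of that submatrix and its labels. Moreover none of the other ordinary rows changes that run. There are at least $N/2$ of them, and they are independent of that submatrix and of each other. Hence
\[
\P_0(p>p_0)\le(2N+1)^V(1-p_0)^{N/2}.
\]
Take $p_0=C(V\log N+\log R)/N$ with $C$ large. Then w.h.p.\ $p\le p_0$ for all $mR$ runs, and likewise for columns.

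Now restore the $2k$ deleted lines, which are independent of $\bX^\emptyset$. If none of them alone changes a run, then together they do not change it, by induction on the rounds. So the $m$ best runs all survive, except with probability $2kmp_0+o(1)$. This tends to zero by \eqref{C}.

By Step 3, $\P_0(F)$ is at most the level of the test plus $o(1)$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

We show that a fixed fraction of the new lines improve the objective by a definite amount. Put $\Delta=1/(K\log N)$. The following lemma adapts an argument of \cite{BRV}. Its bound does not depend on the number of sets.

\begin{lem}\label{lem:over}
Let $g$ be a standard normal vector in $\mathbb R^N$. Let $J_1,J_2,\dots$ be finitely many distinct index sets of a common size between $1$ and $K$. For arbitrary reals $\tau_v$, put $w_v=\sum_{j\in J_v}g_j-\tau_v$. For large $N$,
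\[
\P(\text{some $w_v$ is positive, and the first such is at most }\Delta)\le\tfrac12\,\P(\text{some $w_v$ is positive})+1/N .
\]
\end{lem}

\begin{proof}
Let $v^*$ be the first $v$ with $w_v>\Delta$. For each index $j$, let $v_j$ be the first $v$ with $w_v>\Delta$ and $j\notin J_v$. Either may be infinite. Put
\[
M_j=\max\{w_v:\ v<v_j,\ j\in J_v\},
\]
with $\max\emptyset=-\infty$. Then $M_j$ is $g_j$ plus a quantity independent of $g_j$.

On the event on the left of the claim, let $\hat v$ maximize $w_v$ over $v<v^*$, so that $0<w_{\hat v}\le\Delta$. Pick $j\in J_{\hat v}\setminus J_{v^*}$, where $J_\infty=\emptyset$. Then $v_j=v^*$ and $M_j=w_{\hat v}$. So the left side is at most $\sum_j\P(0<M_j\le\Delta)$.

For every real $a$,
\[
\P(a<g_j\le a+\Delta)\le\frac1{2K}\,\P(g_j>a+\Delta)+N^{-2}.
\]
This is clear for $a>2\sqrt{\log N}$. For smaller $a$ it holds because the normal hazard rate on $[a,a+\Delta]$ is $O(\sqrt{\log N})$.

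Finally, $M_j>\Delta$ implies $v^*<v_j$, and therefore $j\in J_{v^*}$. Hence $\sum_j\P(M_j>\Delta)\le K\,\P(v^*<\infty)$. Combining the three bounds proves the lemma.
\end{proof}

Define $\tau^{(t)}$ by $N\bar\Phi(\tau^{(t)}/\sqrt t)=40K\log N$. By Chernoff's bound and a union bound, w.h.p.\ the following event holds. All entries are at most $\log N$ in absolute value. For every set of $t\le K$ lines on one side, between $K$ and $80K\log N$ ordinary lines on the other side have sum above $\tau^{(t)}$ over it.

Fix a size $(s,t)$ and a start. We reveal whole rows, beginning with the planted ones. At the $v$th row step, let $J_v$ be the current set of columns. Let $\tau_v$ be the larger of $\tau^{(t)}$ and the $s$th largest sum over $J_v$ among the revealed rows, if there are that many. Reveal all rows whose sum exceeds $\tau_v$, and continue LAS using revealed rows only. Stop if a column set repeats or if fewer than $s$ rows are available. On the event above, this process reproduces the actual run. Given its past, the unrevealed rows are independent standard normal vectors, conditioned not to have crossed any earlier threshold.

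Call a newly revealed row \emph{large} if its sum exceeds $\tau_v+\Delta$. After the first step, a step that reveals a large row increases the objective by at least $\Delta$. The objective stays within $\pm K^2\log N$, and each step reveals at most $80K\log N$ rows. So on the event above there are $O(K^4\log^3N)$ large rows in all. This is $o(W)$, where $W=(K\log N)^4$.

Let $a_v$ be the Gaussian measure of the set of vectors that cross one of the first $v$ thresholds. Its increments are at most $40K\log N/N$. Stop the process as soon as $a_v\ge W/N$, or more than $10W$ ordinary rows have been revealed. Each step reveals a conditionally binomial number of rows, and of large rows. Until the stop, these conditional means are between $N/2$ and $2N$ times the Gaussian measures of the corresponding sets. If $Y$ is a sum of such binomials and $\Sigma$ is the sum of their conditional means, then $\exp\{zY-(e^z-1)\Sigma\}$ is a supermartingale for every real $z$.

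For the count of all revealed ordinary rows, $\Sigma\le3W$. Taking $z=1$, this count exceeds $10W$ with probability at most $e^{-cW}$. If $a_v$ reaches $W/N$, apply Lemma~\ref{lem:over} to the realized sets and thresholds. It shows that $\Sigma\ge W/6$ for the count of large rows. Taking $z=-1$, the probability that this happens with fewer than $W/12$ large rows is at most $e^{-cW}$.

So on the event above, except with probability $2e^{-cW}$, neither stopping condition is met before LAS converges. The run then selects at most $k+10W$ rows. Columns are treated in the same way, with $S_0$ revealed at the outset. A union bound over at most $K^2N^K$ sizes and starts proves the first assertion.

For the second, halt LAS at width $(K\log N)^5$ and output its last complete submatrix. W.h.p.\ this changes nothing on $\bX$. On the permuted matrices it can only lower the statistics, which favors rejection. Theorem~\ref{thm:barrier} applies to the halted search, and hence to LAS itself. \qed

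\subsection{Proof of Theorem~\ref{thm:adapt}}

\begin{lem}\label{lem:reject}
Assume \eqref{A}. Let $d\le s,t\le k$, with $s\sim k$ and $\limsup(d/s+d/t)<1$. If w.h.p.\ $Q_{s,t}(\bX)\ge(1-o(1))\theta st$, then any test \eqref{test} that includes $Q_{s,t}$ rejects w.h.p.
\end{lem}

\begin{proof}
A permuted matrix is pure noise plus $\theta$ times a binary matrix. Any $w$ given entries of the binary matrix are all ones with probability at most $e^{-wL}$. Fix a small $\eta>0$. A given $s\times t$ submatrix contains $\eta st$ or more ones with probability at most $2^{st}e^{-\eta stL}$. There are at most $e^{(s+t)L+2k}$ such submatrices, and $st\gg s+t$. So outside an event of probability $e^{-ckL}$, each of them contains fewer than $\eta st$ ones and has noise sum at most
\[
(1+\eta)\sqrt{2st(s+t)L}=(1+\eta)\,\theta st\sqrt{d/s+d/t}.
\]
The scan statistic of the permuted matrix, which dominates $Q_{s,t}$, is then at most $(1-\eta)\theta st$. By Markov's inequality, the left side of \eqref{test} is at most $\alpha/2+o(1)$ w.h.p.
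\end{proof}

\begin{lem}\label{lem:start}
Assume \eqref{A}, and let $s\le k$ with $s\sim k$. Let $S_0$ be a set of $t$ columns, independent of the noise, of which $j$ are planted. If $\theta j\ge(1+\eta)b\sqrt t$ for a fixed $\eta>0$, then w.h.p.\ two steps of size $(s,s)$ from $S_0$ reach a sum of at least $(1-o(1))\theta k^2$.
\end{lem}

\begin{proof}
Compare the row sums over $S_0$ with $(1+\eta/2)b\sqrt t$. The expected number of planted rows below this level is at most $k\bar\Phi(\eta b/2)=o(k)$. The expected number of ordinary rows above it is at most $ke^{-\eta L}=o(k)$. So $S_1$ differs from $I^*$ in $o(k)$ rows. The next step does at least as well as any $s$ planted columns, and Lemma~\ref{lem:basic}(i) gives the claim.
\end{proof}

For (a), choose $s,t\in\cN$ with $s\le k$, $s\sim k$ and $t\sim(1+\eps/2)d/(1-\gamma^{-2})$. Since $\liminf\gamma^2>2$, we have $t\le k$ when $\eps$ is small. Also $\limsup(d/s+d/t)<1$. By \eqref{binom}, w.h.p.\ some run of this size starts inside $J^*$. Take the first such run. Its first step does at least as well as a fixed set of $s$ planted rows, which gives $\theta st+O_P(\sqrt{st})$. Lemma~\ref{lem:reject} applies.

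For (b), choose $s$ as before and $t\in\cN$ with $t\sim(1+\eps/2)d$. A run of size $(s,s)$ starts from exactly $t$ columns, all planted, with probability at least $e^{-t(L+1)}/|\cN|$. So w.h.p.\ some run does. Apply Lemma~\ref{lem:start} to the first such run, with $j=t$. Then use Lemma~\ref{lem:reject} and the remarks after Lemma~\ref{lem:basic}. \qed

\subsection{Proof of Theorem~\ref{thm:true} and Corollary~\ref{cor:strong}}

Put $\mu=b/\sqrt k$ and $r=\gamma d=k/\gamma$. Then $\theta=\gamma\mu$ and $\theta r=\mu k$, and
\begin{equation}\label{f}
\frac{(\mu k-\theta y)^2}{2(k-y)}=L\,f(y/d)\qquad\text{for }0\le y\le r .
\end{equation}
For a line $i$ and a set $S$ of lines on the other side, $Z(i,S)$ is the noise sum of $i$ over $S$.

\subsubsection{Lower bounds}

\begin{lem}\label{lem:path}
Suppose that $k\to\infty$, $k\le N^{1-\kappa}$, $\theta\ge\tc$ and $T=N^{o(1)}$. Let $1\le h\le2k$. There is an event $\cG_h$, depending only on $\bX$ and holding w.h.p., such that for one run of size $(k,k)$,
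\[
\P(\cG_h,\ \text{the run selects at least $h$ planted lines})\le\binom{2k}{h}\exp\Big\{-2dL\int_0^{h/(2d)}f+o(hL)\Big\}.
\]
\end{lem}

\begin{proof}
A \emph{schedule} is a set $D$ of $h$ planted lines, together with a time $u_i\in\{0,\dots,T\}$ for each $i\in D$, even for columns and odd for rows. There are at most $\binom{2k}h(T+1)^h$ schedules. The run \emph{follows} a schedule if each $i\in D$ is first selected at time $u_i$, and no other planted line is selected before time $\max_iu_i$. A run that selects at least $h$ planted lines follows some schedule.

Given a schedule, let $D_i$ be the set of lines of $D$ that lie on the other side from $i$ and have earlier times. Put $y_i=|D_i|$. Let $\lambda_i=(\mu k-\theta y_i)/(k-y_i)$ if $y_i\le r$, and $\lambda_i=0$ otherwise. Then $0\le\lambda_i\le\mu\le\theta$.

The variable $\sum_i\lambda_iZ(i,D_i)$ is centered normal with variance at most $h^2\mu^2$. By a union bound, w.h.p.\ it is at most
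\[
h\mu\sqrt{2h\big(\log(2ek/h)+\log(T+1)+\sqrt L\big)}=o(hL)
\]
for all schedules. Here we used that $(h/k)\log(2ek/h)$ is bounded. Let $\cG_h$ be the intersection of this event with that of Lemma~\ref{lem:basic}(iii).

Fix a schedule. Define a restricted run $(\tilde S_u)$, with the same labels, in which the only planted lines eligible at time $u$ are the $i\in D$ with $u_i\le u$. If the actual run follows the schedule, the two runs agree before time $\max_iu_i$. For $u_i\ge1$, write $A_i=\tilde S_{u_i-1}$ and $w_i=|A_i\cap D_i|$. On $\cG_h$, the selection of $i$ requires $Z(i,A_i)+\theta w_i\ge b_-\sqrt k$. So on $\cG_h$, the indicator that the schedule is followed is at most
\[
e^{o(hL)}\prod_{u_i=0}\mathbf 1\{i\in S_0\}\prod_{u_i\ge1}\exp\big\{\lambda_i\big(Z(i,A_i)-Z(i,D_i)+\theta w_i-b_-\sqrt k\big)\big\}.
\]

Let $\mathcal F_u$ be generated by the labels and by the entries where lines eligible at time $u$ cross. The restricted run up to time $u$, and the factors with $u_i\le u$, are $\mathcal F_u$-measurable. Given $\mathcal F_{u-1}$, the factors with $u_i=u$ are independent and involve fresh noise. The conditional expectation of each has logarithm
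\[
\tfrac12\lambda_i^2(k+y_i-2w_i)+\lambda_i\theta w_i-\lambda_ib_-\sqrt k .
\]
Since $\lambda_i\le\theta$, this is largest at $w_i=y_i$, where by \eqref{f} it equals $-Lf(y_i/d)+o(L)$. The lines with $u_i=0$ contribute at most $e^{-L}=e^{-Lf(0)}$ each. Therefore the probability that $\cG_h$ holds and the schedule is followed is at most
\[
\exp\Big\{-L\sum_{i\in D}f(y_i/d)+o(hL)\Big\}.
\]

It remains to bound the sum from below. The function $f$ is convex, nonincreasing and continuously differentiable. Define a continuous symmetric function $\Psi$ by
\[
\Psi(x,y)=2\int_0^xf+(y-x)f(x)\qquad\text{for }x\le y .
\]
For $x<y$ we have $\partial_y\Psi=f(x)$, and $\partial_x\Psi=f(x)+(y-x)f'(x)\le f(y)$ by convexity. By symmetry, $\partial_x\Psi\le f(y)$ and $\partial_y\Psi\le f(x)$ on both sides of the diagonal. Add the lines of $D$ one at a time, in order of their times. This gives $\sum_if(y_i/d)\ge d\,\Psi(x,y)$, where $xd$ and $yd$ are the numbers of rows and columns in $D$.

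For $x<y$ we also have $(\partial_x-\partial_y)\Psi=(y-x)f'(x)\le0$. So on the segment $x+y=h/d$, the function $\Psi$ is smallest at $x=y$, where it equals $2\int_0^{h/(2d)}f$. Summing over the schedules proves the lemma.
\end{proof}

For (a), take $h=\lfloor2r\rfloor<3k/2$. By \eqref{B}, $\binom{2k}h=e^{o(hL)}$. Since $f(y)\ge(1-y/\gamma)^2$ on $[0,\gamma]$, we have $\psi\ge2\gamma/3$, and so $o(hL)=o(\psi dL)$. A union bound over the runs proves (a).

For (c), take $h=\lfloor(4-\eps/2)d\rfloor$. As $f\le1\le\psi_0$, we have $2\int_0^{h/(2d)}f\ge(1-\eps/2-o(1))\psi_0$. So w.h.p.\ no run selects $h$ planted lines, and Lemma~\ref{lem:mask} applies.

For Corollary~\ref{cor:strong}, take $h$ constant. Since $\theta=o(\mu k)$, \eqref{f} gives $f(y/d)=1-o(1)$ for $y\le h$. The bound of Lemma~\ref{lem:path} is then at most $N^{-2\kappa h+o(1)}$. For $h$ large enough, a union bound over polynomially many runs tends to zero.

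\subsubsection{Upper bounds}

By \eqref{binom}, a start contains at least $j=\lceil(1+\eps/2)r\rceil$ planted columns with probability at least $e^{-j(L+1)}$. Lemmas~\ref{lem:start} and \ref{lem:reject}, with the remarks after Lemma~\ref{lem:basic}, give the second statement of (b).

Now let $\gamma$ be bounded. We must show that a typical matrix has many successful starts. We do so by counting sequences of sets that LAS is forced to follow. Fix an integer $n\ge60$, and put $\delta=n^{-2}$ and $\nu=(1+\delta)\mu<\theta$. We ignore rounding, which only affects the $o(\cdot)$ terms.

\emph{Step 1: chains.}
For $0\le u\le n$ let $p_u=(u+1)r/n$, so that $p_u\le3k/4$. Sets with an even index will consist of columns, and sets with an odd index of rows. Fix sets $P_u$ of $p_u$ planted lines with $P_{u-2}\subset P_u$, where $P_{-2}=P_{-1}=\emptyset$. Fix disjoint pools $\Omega_0,\dots,\Omega_n$ of $(N-k)/(n+1)$ ordinary lines each.

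A \emph{chain} is a sequence $\sigma=(O_0,\dots,O_n)$ with $O_u\subset\Omega_u$ and $|O_u|=k-p_u$. Put $\bar S_u=P_u\cup O_u$. Let $\bar S_{n+1}$ and $\bar S_{n+2}$ be the full sets of planted lines on their sides. Define a matrix $\bM_\sigma$ as follows. For each $0\le u<n$, its entries are
\begin{itemize}
\item $\nu$ where $O_{u+1}$ crosses $\bar S_u$;
\item $\lambda_u=(\nu k-\theta p_u)/(k-p_u)\in(0,\nu)$ where $P_{u+1}\setminus P_{u-1}$ crosses $O_u$.
\end{itemize}
These blocks are disjoint, and all other entries are zero. Let $\P_\sigma$ be the law of $\bX+\bM_\sigma$.

Under $\P_\sigma$, consider the expected sums over $\bar S_u$ for $u<n$.
\begin{itemize}
\item A line of $O_{u+1}$ or of $P_{u+1}\setminus P_{u-1}$ has expected sum $\nu k$. A line of $P_{u-1}$ has $\nu(k-p_u)+\theta p_u\ge\nu k$.
\item Any other planted line has $\theta p_u\le\mu k$.
\item A line of $O_{u-1}$ has $\nu k-(2r/n)(\nu-\lambda_{u-1})$, and $\nu-\lambda_{u-1}\ge c\mu$.
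\item Any other line of the chain has at most $\nu p_u\le3\nu k/4$. The remaining lines have zero.
\end{itemize}
For $u=n$ and $u=n+1$, the lines of $\bar S_{u+1}$ have expected sum at least $(1+1/n)\mu k$, and all others have at most $\nu k$.

Each sum has standard deviation $\sqrt k=\mu k/b$. Only $O(k)$ lines have a nonzero mean. Among the others, the expected number with sum above $(1+\delta/2)\mu k$ is $o(k)$. So there are levels $\tau_u$ and a constant $c_0>0$ such that the following holds with $\P_\sigma$-probability tending to one.
\begin{quote}
\emph{Gap property.} For each $0\le u\le n+1$, with $o(k)$ exceptions, the sum of a line over $\bar S_u$ is at least $\tau_u+c_0\mu k$ if the line is in $\bar S_{u+1}$, and at most $\tau_u-c_0\mu k$ if it is not.
\end{quote}
The $o(k)$ is a deterministic sequence that does not depend on $\sigma$.

\emph{Step 2: LAS follows a chain that has the gap property.}
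Suppose that $\bX$ satisfies Lemma~\ref{lem:basic}(i). Suppose also that some matrix $\bX'$ has the gap property for $\sigma$, and that $\|\bX-\bX'\|=o(\sqrt{kL})$ in Frobenius norm. We claim that LAS on $\bX$, started from $\bar S_0$, has $|S_u\triangle\bar S_u|=o(k)$ for all $u\le n+2$, uniformly in $\sigma$.

Assume this for some $u\le n+1$. Passing from $\bX'$ to $\bX$ changes the vector of sums over $\bar S_u$ by $o(k\sqrt L)$ in Euclidean norm. Since $(\mu k)^2=2kL$, only $o(k)$ of these sums move by $c_0\mu k/3$ or more.

Next let $U$ be $S_u\setminus\bar S_u$ or $\bar S_u\setminus S_u$. Suppose that $\eta k$ lines, with $\eta\le1$, have sums over $U$ of the same sign and of size at least $c_0\mu k/3$. By Lemma~\ref{lem:basic}(i),
\[
\eta c_0\mu k^2/3\le\theta\eta k|U|+3k\sqrt{\eta|U|L}.
\]
As $|U|=o(k)$ and $\theta=O(\mu)$, this forces $\eta=o(1)$.

So with $o(k)$ exceptions, the sum of a line of $\bX$ over $S_u$ exceeds $\tau_u$ exactly when the line is in $\bar S_{u+1}$. The best $k$ lines therefore differ from $\bar S_{u+1}$ in $o(k)$ lines, which proves the claim.

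Such a run reaches the sum $(1-o(1))\theta k^2$ by step $n+2$. Moreover, a single start can serve at most $e^{o(kL)}$ such chains, because by \eqref{binom} only $e^{o(kL)}$ sets lie within $o(k)$ lines of a given set.

\emph{Step 3: counting chains.}
For subsets $\rho=(O'_u)$ with $O'_u\subset O_u$, let $\bM_\rho$ keep those entries of $\bM_\sigma$ whose ordinary lines all belong to $\rho$. Let $\bZ$ denote the data matrix minus $\theta\mathbf 1_{I^*\times J^*}$. Let $G_\sigma$ be the event that the gap property holds for $\sigma$ and that
\[
\big|\langle\bZ,\bM_\rho\rangle-\|\bM_\rho\|^2\big|\le kL^{3/4}\qquad\text{for all }\rho\subset\sigma .
\]
Under $\P_\sigma$ the quantities inside the absolute value are $2^{O(k)}$ centered normal variables of variance $O(kL)$. So $\P_\sigma(G_\sigma)\to1$. With $H=\|\bM_\sigma\|^2/2$, a change of measure gives $\P(G_\sigma)=e^{-H+o(kL)}$. By \eqref{f},
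\[
H=(1+\delta)^2L\sum_{u=1}^n(k-p_u)+\frac{2rL}{n}\sum_{u=0}^{n-1}\big(f(p_u/d)+O(\delta)\big).
\]
As $f$ is nonincreasing, $(2r/n)\sum_{u<n}f(p_u/d)\le\psi d$. The number of chains is $\exp\{L\sum_{u=0}^n(k-p_u)+O(k)\}$. So $Y=\sum_\sigma\mathbf 1_{G_\sigma}$ satisfies
\begin{equation}\label{EY}
\log\E Y\ge kL-\psi dL-CkL/n-o(kL),
\end{equation}
with $C$ independent of $n$.

For two chains $\sigma$ and $\sigma'$, let $\rho$ be their intersection, with $q_u$ lines in pool $u$. The matrices $\bM_\sigma$ and $\bM_{\sigma'}$ agree on their common support, where both equal $\bM_\rho$. Put $\bM=\bM_\sigma+\bM_{\sigma'}-\bM_\rho$. On $G_\sigma\cap G_{\sigma'}$ we have $\langle\bZ,\bM\rangle\ge\|\bM\|^2-o(kL)$. Hence
\[
\P(G_\sigma\cap G_{\sigma'})\le e^{-\|\bM\|^2/2+o(kL)}=e^{-2H+\|\bM_\rho\|^2/2+o(kL)} .
\]
The fraction of pairs of chains with overlaps $(q_u)$ is at most $\exp\{-L\sum_uq_u+O(k)\}$. With the conventions $q_{n+1}=0$ and $p_{n+1}=p_n$,
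\[
\frac{\|\bM_\rho\|^2}{2}-L\sum_{u=0}^nq_u\le L\sum_{u=0}^nq_u\Big((1+\delta)^2\,\frac{q_{u+1}+p_{u+1}}{k}-1\Big).
\]
The right side is affine in each $q_u\in[0,k-p_u]$, so it is largest at a vertex of this box. At a nonzero vertex, the term with the last nonzero $q_u$ is at most
\[
-\frac{kL}{4}\Big(1-\frac34(1+\delta)^2\Big)\le-\frac{kL}{20}.
\]
The other terms add up to at most $3\delta nkL\le kL/20$. So the right side is never positive, and $\E Y^2\le e^{o(kL)}(\E Y)^2$.

\emph{Step 4: conclusion.}
By the Paley--Zygmund inequality, the set of matrices with $Y\ge\E Y/2$ has probability at least $e^{-o(kL)}$. By Gaussian concentration, w.h.p.\ $\bX$ lies within distance $o(\sqrt{kL})$ of a matrix $\bX'$ in this set. By Step 2, at least $e^{-o(kL)}\E Y$ starts then lead LAS on $\bX$ to the sum $(1-o(1))\theta k^2$ within $n+2\le T$ steps.

There are $\binom Nk\le e^{k(L+1)}$ starts. By \eqref{EY}, given such an $\bX$, each run succeeds with probability at least
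\[
\exp\{-\psi dL-CkL/n-o(kL)\}.
\]
Since $k=O(d)$, we can choose $n$ so that $Ck/n\le\eps\psi d/2$. Then w.h.p.\ one of the $R$ runs succeeds. The best run has at least as large a sum, so it finds the submatrix by the remarks after Lemma~\ref{lem:basic}. The test rejects by Lemma~\ref{lem:reject}. \qed

\end{document}
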